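# When Do Unlabelled Subjects Help? Model-Free Rates for Semi-supervised Imputation at High Missing Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised imputation rests on the premise that subjects who lack a variable can still help to impute it. We determine when this is true without a model. A bounded variable is recorded for $N$ labelled subjects, each showing $d$ of $p$ covariates, selected independently of the data by a known design. An unlimited unlabelled sample supplies the $k$-way marginal distributions of the covariates. We study the minimax mean absolute distance from the oracle imputation, in the worst case over $p$. Discrete covariates may have any joint law with the variable. For continuous covariates we assume only that the oracle is $\beta$-Hölder.

For arbitrary missing patterns, consistency is possible if and only if $k\ge 2d$. The optimal rates are then $N^{-1/4}$ for discrete and $N^{-\beta/(4\beta+d)}$ for continuous covariates. For uniformly scattered patterns, consistency is possible if and only if $k\ge2$, however large $d$ is. With discrete covariates and $d\ge2$, the optimal rate is then $N^{-1/6}$ for $k\in\{2,3\}$, $N^{-(d-1)/(4d-2)}$ for $k\in\{2d-2,2d-1\}$, and $N^{-1/4}$ exactly when $k\ge2d$. For the remaining $k$ we give upper and lower bounds that do not match. A closed-form rule is optimal for $k\ge 2d-2$, and a version of it needs an unlabelled sample that is only nearly linear in $p$.

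**KEY WORDS**: Block-wise Missing; High Missing Rate Data; Limited Independence; Minimax Rate; Semi-supervised Imputation

## 1. INTRODUCTION

Incomplete records are routine in applied work, and they are often completed before analysis. Standard tools include nearest neighbors (Troyanskaya et al., 2001), regression and multiple imputation (Little and Rubin, 2002), and random forests (Stekhoven and Bühlmann, 2012). These tools need subjects who resemble the one being imputed, and such subjects are scarce when the missing rate is high. One example is a database assembled from many sources, each covering a small part of the population. Another is an online survey in which each respondent answers a few items from a long list. In both, the missing pattern of a new subject may never have occurred before. Even for linear models, the large number of patterns is a central difficulty (Ayme et al., 2022).

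Lan, Chen, Zou and Tsai (2022) proposed semi-supervised imputation (SSI) for high missing rates. They call a subject labelled if the variable of interest is observed, and unlabelled otherwise. Following Zhu et al. (2003), they propagate values through a graph that contains both kinds of subject. The use of unlabelled subjects is the distinguishing feature of SSI. Its theory, however, keeps the number of patterns finite, and its Condition (C4) makes the total weight of the unlabelled subjects vanish. It therefore leaves open whether those subjects help, and by how much.

The general literature gives reasons for doubt. Without assumptions that link the response to the covariate law, unlabelled data often fail to improve minimax rates (Lafferty and Wasserman, 2007; Ben-David et al., 2008). Gains are known for particular classes of problems (Golovnev et al., 2019; Göpfert et al., 2019). With incomplete covariates, Berrett (2024) finds the optimal variance reduction for mean functionals, and Risebrow and Berrett (2026) study semi-supervised linear regression. The preprint *Learning with Erasures* (2026) obtains an exponential gain for linear classifiers with a margin, using fully observed unlabelled inputs. The theory of self-supervised learning treats masking as data augmentation (HaoChen et al., 2021; Zhai et al., 2024). It uses the joint law of two masked views of one subject, which is unavailable when the unlabelled subjects are themselves highly incomplete.

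This article answers the question with no linear, low-rank, cluster or manifold assumption, for data missing completely at random. Let labelled subjects show $d$ covariates and unlabelled subjects show $k$. There are three main findings.

First, unlabelled subjects can remove the dependence of the labelled sample size on $p$. Without them, no method is consistent uniformly in $p$. With them, uniform consistency holds exactly when $k\ge2d$ for arbitrary patterns, and exactly when $k\ge2$ for uniformly scattered patterns. In the latter case, pairs of covariates suffice for learning interactions of any fixed order.

Second, for discrete covariates and scattered patterns, the optimal exponent depends on $k$. For $d=3$, the minimax error has order $1$, $N^{-1/6}$, $N^{-1/5}$ and $N^{-1/4}$ when $k\le1$, $k\in\{2,3\}$, $k\in\{4,5\}$ and $k\ge6$, respectively. We are not aware of an earlier result of this kind.

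Third, in the same setting, a closed-form spectral rule is consistent for every $k\ge2$ and optimal for $k\ge2d-2$. Its analysis uses the strong subadditivity of von Neumann entropy. The matching lower bound hides random interactions, of the largest possible order of magnitude, inside a distribution whose low-order marginals are exactly uniform.

Section 2 presents the rules and theorems, and Section 3 lists the questions that remain. The article contains no numerical study. All proofs are in the supplementary material that follows the references.

## 2. SEMI-SUPERVISED IMPUTATION WITHOUT A MODEL

After describing the setting, we treat arbitrary patterns, scattered patterns and finite unlabelled samples in three subsections.

Let $Y$ be the variable to be imputed, let $X=(X_1,\ldots,X_p)$ be the other covariates, and let $P$ be their joint law. For $D\subset\{1,\ldots,p\}$, write $X_D=(X_j:j\in D)$. We always assume (C1), together with either (C2) or (C3).

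**(C1)** $|Y|\le1$. The labelled data are $N$ independent copies of $(D,X_D,Y)$. The pattern $D$ is independent of $(X,Y)$ and has a known law $\nu$ on sets of size $d$.

**(C2)** *Discrete covariates.* $X\in\{1,\ldots,L\}^p$ with $L\ge2$, and $P$ is otherwise arbitrary.

**(C3)** *Continuous covariates.* $X\in[0,1]^p$ has an arbitrary law. Whenever $\nu(D)>0$, the function $E(Y\mid X_D=x)$ has a version whose Hölder norm of order $\beta>0$ is at most a fixed $C_0>0$.

The oracle imputes $\mu_D(x)=E(Y\mid X_D=x)$. The risk of a rule $\hat\mu$ is
$$
E\,|\hat\mu_D(X_D)-\mu_D(X_D)|,
$$
where $(D,X_D)$ belongs to a new subject drawn as in (C1).

A *rule of order $k$* may be randomized and may use the labelled data, $\nu$, and the law of $X_S$ for every $|S|\le k$. These laws are what one learns from an unlimited supply of unlabelled subjects who each show $k$ randomly selected covariates. Lower bounds for such rules hold for every finite unlabelled sample as well. Supervised rules have order $0$. Define
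$$
R_N^{\rm all}(k)=\sup_{p\ge d}\,\sup_\nu\,\inf_{\hat\mu}\,\sup_P\ \text{risk},
$$
where the infimum is over rules of order $k$. Define $R_N^{\rm unif}(k)$ in the same way with $\nu$ uniform. Imputing zero has risk at most $1$.

Unless stated otherwise, positive constants $c$ and $C$ depend only on $d,L,\beta,C_0$. The symbol $\asymp$ denotes equality up to such constants. Matrix norms are operator norms, while vectors and tensors carry the Euclidean norm.

### 2.1. Arbitrary missing patterns

For each $D$, choose a space $\mathcal F_D$ of functions of $x_D$ with dimension at most $K$. Under (C2), take all functions, so that $K=L^d$. Under (C3), take piecewise polynomials of degree less than $\beta$ on $J^d$ equal cubes, where $J=\lceil N^{1/(4\beta+d)}\rceil$. Let $\phi_D$ be a vector of basis functions of $\mathcal F_D$, orthonormal in $L^2(P)$.

Let $\Psi(X)$ stack the blocks $\nu(D)^{1/2}\phi_D(X_D)$ over all $D$ with $\nu(D)>0$. Let $\Phi(D,x)$ have $\nu(D)^{-1/2}\phi_D(x)$ in block $D$ and zeros elsewhere. The matrix $W=E(\Psi\Psi^\top)$ plays the part of a weight matrix between patterns. Each of its entries involves at most $2d$ covariates. Let $\Pi$ project onto the eigenvectors of $W$ with eigenvalues at least $(K/N)^{1/2}$, and set
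$$
\hat\mu_D(x)=\Phi(D,x)^\top\,\Pi\,\frac1N\sum_{i=1}^NY_i\,\Phi(D_i,X_{i,D_i}).\tag{2.1}
$$

**Theorem 1.** *Assume (C1).*

*(a) If $k\ge2d$, then $R_N^{\rm all}(k)\asymp N^{-1/4}$ under (C2), and $R_N^{\rm all}(k)\asymp N^{-\beta/(4\beta+d)}$ under (C3). Rule (2.1) attains both rates.*

*(b) If $k<2d$, then for every $N$ we have $R_N^{\rm all}(k)=1$ under (C2), and $R_N^{\rm all}(k)\ge c$ under (C3).*

All lower bounds in Theorem 1 use disjoint blocks of covariates. Thus, for block-wise missing data, unlabelled subjects help in the worst case exactly when they can cover two blocks at once.

**Remark 1:** The matrix $W$ is a version of the two-view kernel of HaoChen et al. (2021) and Zhai et al. (2024), and the upper bound in (a) is a short application of that idea. The harder question is what can be done when $W$ is not identified.

### 2.2. Scattered missing patterns

Let $\nu$ be uniform, let the covariates be discrete, and put
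$$
s=\min\{\lfloor k/2\rfloor,d\}.
$$
Encode $X$ as the unit vector $U\in\mathbb R^{pL}$ with entries $U_{(j,l)}=p^{-1/2}I(X_j=l)$. Define
$$
\theta=E(YU^{\otimes d}),\qquad \Gamma=E\{(UU^\top)^{\otimes s}\}+(pL)^{-s}I .
$$
A rule of order $k$ knows $\Gamma$. With $D$ listed in increasing order, the entry of $\theta$ indexed by $(D,x)$ is $p^{-d/2}E\{YI(X_D=x)\}$.

Each labelled subject gives an unbiased estimate of $\theta$. Draw $d$ independent uniform indices from $\{1,\ldots,p\}$. Keep their ties, and replace their distinct values by the first elements of a random ordering of $D$. The resulting indices $j_1,\ldots,j_d$ are independent and uniform, and they lie in $D$. With $e_{(j,l)}$ denoting the coordinate vectors, put
$$
T=p^{d/2}\,Y\,e_{(j_1,X_{j_1})}\otimes\cdots\otimes e_{(j_d,X_{j_d})}.
$$
The matrix $E(TT^\top)$ is diagonal, and direct calculation gives
$$
E(T)=\theta,\qquad E(TT^\top)\preceq I.\tag{2.2}
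$$
Let $\bar T$ be the average over the labelled subjects. For $k\ge2$, the rule has three steps.

1. Let $\Omega$ be the operator on *symmetric* tensors of order $d$ whose quadratic form is $\langle t,(\Gamma^{-1}\otimes I)t\rangle$. Let $\Pi_M$ project onto its eigenvectors with eigenvalues at most $M=\lceil N^{s/(s+d)}\rceil$.
2. Set $\hat\theta=\Pi_M\bar T$. Compute $\hat\theta^{(1)}$ in the same way with every $Y_i$ replaced by $1$.
3. Let $\hat\mu_D(x)$ be the ratio $\hat\theta(D,x)/\hat\theta^{(1)}(D,x)$, truncated to $[-1,1]$. Use $0$ if the denominator vanishes.

**Theorem 2.** *Assume (C1) with $\nu$ uniform.*

*(a) Let $k\ge2$. Under (C2), the above rule has risk at most $C_dL^{d/2}N^{-s/(2s+2d)}$ for every $p$ and $P$, where $C_d$ depends only on $d$. Under (C3), the rule applied to suitably binned covariates has risk at most $CN^{-s\beta_1/\{(s+d)(2\beta_1+d)\}}$, where $\beta_1=\min(\beta,1)$.*

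*(b) If $k\le1$, then for every $N$ we have $R_N^{\rm unif}(k)=1$ under (C2), and $R_N^{\rm unif}(k)\ge c$ under (C3).*

Symmetry is essential in step 1. The matrix $\Gamma$ constrains only $s$ of the $d$ tensor factors. Without symmetry, the number of retained eigenvectors would grow with $p$ when $s<d$. With symmetry, it is at most $(2M)^{d/s}$ for every covariate law.

We next give the optimal rates.

**Theorem 3.** *Assume (C1) and (C2), with $\nu$ uniform, $d\ge2$ and $k\ge2$. Then*
$$
R_N^{\rm unif}(k)\le CN^{-(d-1)/(6d-2s-4)},\qquad
R_N^{\rm unif}(k)\ge\begin{cases}cN^{-s/(4s+2)},&s<d,\\ cN^{-1/4},&s=d.\end{cases}
$$
*The lower bounds hold for each $p\ge CN^{1/3}$. In particular,*
$$
R_N^{\rm unif}(k)\asymp
\begin{cases}
N^{-1/6},&k\in\{2,3\},\\
N^{-(d-1)/(4d-2)},&k\in\{2d-2,2d-1\},\\
N^{-1/4},&k\ge2d.
\end{cases}
$$

Hence the $k$-way marginals give the same rate as the entire covariate law if and only if $k\ge2d$. Comparison with Theorem 2 shows that the closed-form rule is optimal for $k\ge2d-2$. For smaller $k$, the rule behind Theorem 3 also uses an exhaustive search. Table 1 lists the first cases.

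**Table 1.** Order of $R_N^{\rm unif}(k)$ for discrete covariates.

| | $k\le1$ | $k=2,3$ | $k=4,5$ | $k=6,7$ | $k\ge8$ |
|---|---|---|---|---|---|
| $d=2$ | $1$ | $N^{-1/6}$ | $N^{-1/4}$ | $N^{-1/4}$ | $N^{-1/4}$ |
| $d=3$ | $1$ | $N^{-1/6}$ | $N^{-1/5}$ | $N^{-1/4}$ | $N^{-1/4}$ |
| $d=4$ | $1$ | $N^{-1/6}$ | between $N^{-1/5}$ and $N^{-3/16}$ | $N^{-3/14}$ | $N^{-1/4}$ |

**Remark 2:** No assumption links $Y$ to the covariate law. The link is created by the missingness, because all the functions $\mu_D$ are conditional expectations of one bounded variable. The covariate law determines which families of functions can arise in this way, and its marginals determine part of that restriction.

### 2.3. Finite unlabelled samples

There are of order $p^k$ marginals, but they need not be estimated one at a time.

**Theorem 4.** *Assume (C1) and (C2), with $\nu$ uniform and $2\le k\le p$. Suppose that no marginal is known. Instead, $n$ further independent subjects with the same covariate law each show $k$ covariates, selected uniformly and independently of their values. Let $M=\lceil N^{s/(s+d)}\rceil$. If*
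$$
n\ge M^2p\log(pL)+M^{4s+1},
$$
*then there is a rule with risk at most $CN^{-s/(2s+2d)}$ for every $P$. It uses two eigendecompositions, of dimensions at most $pL$ and $M^d$.*

For any fixed accuracy, a bounded number of labelled subjects and $O(p\log p)$ unlabelled ones therefore suffice. At that sample size, almost every pair of covariates is never observed together. By contrast, the proof of Theorem 2(b) shows that every supervised rule has worst-case risk at least $1-Nd^2/p$.

## 3. CONCLUDING REMARKS

We have identified how complete the unlabelled subjects must be for model-free imputation to be consistent uniformly in the number of covariates. The threshold is $k=2d$ for arbitrary patterns and $k=2$ for scattered patterns. For discrete covariates and scattered patterns, the optimal exponent changes between these two values.

Four questions remain. First, our bounds do not determine the exponent for $4\le k\le2d-3$, a range that is empty for $d\le3$. Second, we do not claim that the rate for continuous covariates in Theorem 2 is optimal. Third, we do not know whether the upper bound of Theorem 3 can be attained in polynomial time when $k<2d-2$. Lastly, all results assume that the patterns are independent of the data, and it would be useful to treat data that are only missing at random.

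## SUPPLEMENTARY MATERIAL

Appendix A collects the technical tools. Appendices B and C prove Theorems 1 and 2. Appendices D and E prove the two halves of Theorem 3, and Appendix F proves Theorem 4.

### Appendix A: Technical Tools

For a sign vector $x$, write $x^S=\prod_{j\in S}x_j$. In lower bounds we identify $\pm1$ with two levels of a discrete covariate, or with the endpoints of $[0,1]$. We use three known facts.

**(F1)** For a positive semidefinite matrix $\rho$ of trace one, let $h(\rho)=-{\rm tr}(\rho\log\rho)$. For positive definite $\Gamma$, let $\mathcal D(\rho\|\Gamma)=-h(\rho)-{\rm tr}(\rho\log\Gamma)$. On a tensor product of three spaces,
$$
h(\rho_{123})+h(\rho_1)\le h(\rho_{12})+h(\rho_{13}),
$$
where subscripts list the factors that remain after a partial trace. Moreover, $\mathcal D$ does not increase when the same partial trace is applied to both arguments (Lieb and Ruskai, 1973).

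**(F2)** Let $f$ be 1-Lipschitz with mean zero. Under a standard Gaussian law, $E|f|^r\le C_r$. Under the uniform law on the unit sphere of $\mathbb R^m$, $m\ge2$, we have $E|f|^r\le C_rm^{-r/2}$ and $Ef^2\le1/(m-1)$. An $m\times m$ standard Gaussian matrix $A$ satisfies $P(\|A\|>3\sqrt m)\le e^{-m/2}$ and $E\|A\|^r\le C_rm^{r/2}$ (Ledoux, 2001; Vershynin, 2018).

**(F3)** A polynomial $f$ of degree at most $r$ in independent uniform signs satisfies $\|f\|_2\le e^r\|f\|_1$ (O'Donnell, 2014, Theorem 9.22).

**Lemma 1.** *Let $\xi,\zeta$ be random vectors with $\|\zeta\|\le1$, let $|Y|\le1$, and put $t=E(Y\xi\otimes\zeta)$. If $\Gamma\succeq E(\xi\xi^\top)$ is positive definite, then $\langle t,(\Gamma^{-1}\otimes I)t\rangle\le1$. In particular, $\|t\|^2\le\|E(\xi\xi^\top)\|$.*

*Proof.* Let $t_a=E(Y\zeta_a\xi)$. By Cauchy–Schwarz, $\langle v,t_a\rangle^2\le v^\top\Gamma v\,E\zeta_a^2$. Taking $v=\Gamma^{-1}t_a$ gives $t_a^\top\Gamma^{-1}t_a\le E\zeta_a^2$. Now sum over $a$. For the last claim, take $\Gamma$ to be a multiple of $I$. ∎

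The next lemma can be viewed as a spectral form of Macaulay's bound on the growth of spaces of polynomials. Its entropy step is a quantum form of Shearer's inequality (see Berta et al., 2023).

**Lemma 2.** *Let $\mathcal H_0,\mathcal H$ be Euclidean spaces, and let $1\le u\le v$ be integers. Let $\Gamma$ be positive definite on $\mathcal H_0\otimes\mathcal H^{\otimes u}$ with ${\rm tr}\,\Gamma\le2$. Suppose that its partial trace $\Gamma_0$ on $\mathcal H_0$ satisfies $\|\Gamma_0\|\le2/b$. Let $\Omega$ be the operator on $\mathcal H_0\otimes{\rm Sym}^v(\mathcal H)$ with quadratic form $\langle t,(\Gamma^{-1}\otimes I)t\rangle$. Then the projection $\Pi_M$ onto its eigenvectors with eigenvalues at most $M$ satisfies*
$$
{\rm rank}\,\Pi_M\le2M(2M/b)^{(v-u)/u}.
$$

*Proof.* Assume that the rank is positive, and let $\rho=\Pi_M/{\rm rank}\,\Pi_M$. Let $\rho_j$ be its partial trace on $\mathcal H_0\otimes\mathcal H^{\otimes j}$, and put $h_j=h(\rho_j)$. The matrix $\rho$ is invariant under permutations of the copies of $\mathcal H$. Hence (F1) shows that $h_{j+1}-h_j$ is nonincreasing in $j$, and
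$$
\log{\rm rank}\,\Pi_M=h_v\le h_u+\frac{v-u}{u}(h_u-h_0).\tag{A.1}
$$
By the definition of $\Pi_M$, we have ${\rm tr}(\rho_u\Gamma^{-1})\le M$. Jensen's inequality in an eigenbasis of $\Gamma$ then gives $\mathcal D(\rho_u\|\Gamma)\le\log M-h_u$.

Taking the full trace in (F1) gives $\mathcal D(\rho_u\|\Gamma)\ge-\log2$. Tracing out only the copies of $\mathcal H$ gives
$$
\mathcal D(\rho_u\|\Gamma)\ge\mathcal D(\rho_0\|\Gamma_0)\ge-h_0-\log(2/b).
$$
Thus $h_u\le\log(2M)$ and $h_u-h_0\le\log(2M/b)$. Substitute these in (A.1). ∎

Suppose that $t\in\mathcal H_0\otimes{\rm Sym}^v(\mathcal H)$ satisfies $\langle t,\Omega t\rangle\le1$, and that $\bar t$ is unbiased for $t$ with covariance at most $I/N$. The bias–variance decomposition gives
$$
E\|\Pi_M\bar t-t\|^2\le M^{-1}+N^{-1}{\rm rank}\,\Pi_M.\tag{A.2}
$$

### Appendix B: Proof of Theorem 1

*Upper bounds in (a).* We have $E(\Phi\Phi^\top)=I$, ${\rm tr}\,W\le K$, and $t:=E(Y\Phi)=E(Y\Psi)$. The function $\Phi(D,\cdot)^\top t$ is the projection of $\mu_D$ onto $\mathcal F_D$.

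Lemma 1 gives $\|(I-\Pi)t\|^2\le(K/N)^{1/2}$. Also, ${\rm rank}\,\Pi\le(KN)^{1/2}$, and the average in (2.1) has covariance at most $I/N$. Hence the mean squared distance between (2.1) and $\Phi^\top t$ is at most $2(K/N)^{1/2}$.

Under (C2), $\Phi^\top t=\mu$. Under (C3), $K\le CJ^d$, and Taylor's theorem bounds the $L^2$ distance between $\Phi^\top t$ and $\mu$ by $CJ^{-\beta}$. Both upper bounds follow.

*Lower bounds in (a).* Let $p=qd$, and let $\nu$ be uniform on $q$ disjoint blocks $\mathcal B_1,\ldots,\mathcal B_q$. Under (C3), let $X$ be uniform on $[0,1]^p$. Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$ and $|\psi|\le1$, which changes sign under $x_1\mapsto1-x_1$. For signs $\sigma_{a,z}$, put
$$
f_a(x)=\sum_{z\in\{0,\ldots,J-1\}^d}\sigma_{a,z}\,\psi(Jx-z).
$$
Let $Y=\pm1$ have conditional mean $\frac12\sin\{q^{-1/2}\sum_af_a(X_{\mathcal B_a})\}$. The summands are independent and symmetric, with a law that does not depend on $\sigma$. Therefore
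$$
\mu_{\mathcal B_a}=\frac\kappa2\sin(q^{-1/2}f_a),\qquad
\kappa=\{E\cos(q^{-1/2}f_1)\}^{q-1}\in[1/2,1].
$$
Take $q=\lceil C_1J^{2\beta}\rceil$. The Hölder norm of $\mu_{\mathcal B_a}$ is at most $Cq^{-1/2}J^\beta$, so (C3) holds for large $C_1$.

Flipping one sign changes the oracle only on one cube of one block. That set has probability $1/(qJ^d)$, and the change on it has average size of order $q^{-1/2}$. The Kullback–Leibler divergence between the two labelled samples is at most $CN/(q^2J^d)$, which is below $1/2$ for large $C_1$. The covariate law does not change. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a risk of at least $cq^{-1/2}\asymp N^{-\beta/(4\beta+d)}$.

Under (C2), let $X$ consist of independent uniform signs, and take $f_a(x)=\sigma_ax_1$ and $q=\lceil C_1N^{1/2}\rceil$. The same argument gives $cN^{-1/4}$.

*Part (b).* Use the same blocks, and let $Y$ be a uniform sign. Given $Y$, let the blocks be independent, with block $a$ uniform on the sign vectors satisfying $X^{\mathcal B_a}=\sigma_aY$.

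Let $0<|S|<2d$. Either $S$ meets some block in a nonempty proper subset, or $S$ is a single block. In both cases $E(X^S)=0$. So all marginals of order $k$ are uniform, whatever $\sigma$ is.

Draw $\sigma$ uniformly. With probability at least $1-N/q$, the new subject's block contains no labelled subject. On that event, $\mu_D(X_D)=\sigma_aX^{\mathcal B_a}$ is a uniform sign given everything available to the rule. The Bayes risk is thus at least $1-N/q$, and we let $q\to\infty$. Under (C3), multiply $Y$ by a small constant, so that the multilinear extension of the oracle has Hölder norm at most $C_0$. ∎

### Appendix C: Proof of Theorem 2

We first convert tensor error into imputation risk. Fix $(D,x)$, and write $w=P(X_D=x)$ and $a=w\mu_D(x)$. Their estimates are $\hat w=p^{d/2}\hat\theta^{(1)}(D,x)$ and $\hat a=p^{d/2}\hat\theta(D,x)$. Step 3 minimizes $|\hat a-z\hat w|$ over $z\in[-1,1]$. Comparing its minimizer with $z=\mu_D(x)$ gives
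$$
w\,|\hat\mu_D(x)-\mu_D(x)|\le2|\hat a-a|+2|\hat w-w|.
$$
Sum over $x$ and average over $D$. Cauchy–Schwarz and $\binom pd\ge(p/d)^d$ yield
$$
\text{risk}\le2(dL)^{d/2}\,E\big(\|\hat\theta-\theta\|+\|\hat\theta^{(1)}-EU^{\otimes d}\|\big).\tag{C.1}
$$
The second term is the first with $Y\equiv1$. Here and below it therefore suffices to estimate $\theta$.

*Part (a).* The tensor $\theta$ is symmetric, and Lemma 1 gives $\langle\theta,\Omega\theta\rangle\le1$. Apply Lemma 2 with $\mathcal H_0=\mathbb R$, $b=1$, $u=s$ and $v=d$. By (2.2) and (A.2),
$$
E\|\hat\theta-\theta\|^2\le M^{-1}+(2M)^{d/s}/N\le C_dN^{-s/(s+d)}.
$$
With (C.1), this proves the discrete bound.

Under (C3), bin each covariate into $L$ equal intervals. The oracle for the binned data averages $\mu_D$ over a cube, so it is within $CL^{-\beta_1}$ of $\mu_D$. Choose $L$ to balance this term with $L^{d/2}N^{-s/(2s+2d)}$.

*Part (b).* Let $Y$ be a uniform sign and $X_j=\sigma_jY$, with $\sigma$ drawn uniformly. The one-way marginals are uniform, and $\mu_D(X_D)=Y$. With probability at least $1-Nd^2/p$, the new pattern is disjoint from all labelled patterns. On that event, $Y$ is a uniform sign given the labelled data and $(D,X_D)$. The Bayes risk is therefore at least $1-Nd^2/p$. Under (C3), rescale $Y$ as in Appendix B. ∎

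### Appendix D: Proof of the Upper Bound in Theorem 3

We may assume that $N$ is large. In this appendix, put
$$
M=\lceil N^{(d-1)/(3d-s-2)}\rceil,\qquad b=\lceil M^{(d-s)/(d-1)}\rceil,
$$
so that $Mb/N\le C/M$. By (C.1), it suffices to estimate $\theta$ with mean squared error $C/M$.

Let $\Pi$ project onto the leading $\min(b,pL)$ eigenvectors of the known matrix $\Sigma=E(UU^\top)$, and let $\Pi^\perp=I-\Pi$. Since ${\rm tr}\,\Sigma=1$, we have $\|\Pi^\perp\Sigma\Pi^\perp\|\le1/b$. Define $\theta_0=\Pi^{\otimes d}\theta$ and $\theta_1=(\Pi^\perp\otimes I)\theta$. There is an orthogonal decomposition
$$
\theta=\theta_0+\sum_{j=1}^d\big(\Pi^{\otimes(j-1)}\otimes\Pi^\perp\otimes I\big)\theta.\tag{D.1}
$$
Because $\theta$ is symmetric, each summand is obtained from $\theta_1$ by permuting factors and projecting. So it is enough to estimate $\theta_0$ and $\theta_1$.

*Estimation of $\theta_1$.* If $s=1$, then $b=M$. Lemma 1 gives $\|\theta_1\|^2\le1/M$, and we use the estimate zero. We do the same if $\Pi^\perp=0$.

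Otherwise, let $\mathcal H_0$ be the range of $\Pi^\perp$, and put $\xi=\Pi^\perp U\otimes U^{\otimes(s-1)}$. The partial trace of $E(\xi\xi^\top)$ on $\mathcal H_0$ is $\Pi^\perp\Sigma\Pi^\perp$. For small $\varepsilon>0$, Lemma 2 therefore applies to $E(\xi\xi^\top)+\varepsilon I$, with $u=s-1$ and $v=d-1$. It gives
$$
{\rm rank}\,\Pi_M\le2M(2M/b)^{(d-s)/(s-1)}\le CMb.
$$
By Lemma 1 and (A.2), the estimate $\Pi_M(\Pi^\perp\otimes I)\bar T$ has mean squared error at most $C/M$.

*Estimation of $\theta_0$.* We combine Maurey's sampling argument with median-of-means selection (see Lugosi and Mendelson, 2019). Convex hulls of rank-one tensors are used in a related way by Ghadermarzy et al. (2017).

Take a $1/2$-net of the unit sphere in the range of $\Pi$, with at most $5^b$ points. Twice its convex hull contains the unit ball. Hence $\theta_0$ is a convex combination of tensors $2^dv_1\otimes\cdots\otimes v_d$ with factors in the net. Let $\mathcal N$ be the set of averages of $M$ such tensors, so that $\log|\mathcal N|\le Mdb\log5$. An average of $M$ independent draws from the convex combination has mean squared error at most $4^d/M$. Thus some $t^*\in\mathcal N$ satisfies $\|t^*-\theta_0\|^2\le4^d/M$.

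Split the labelled sample into $g=\lceil16\log|\mathcal N|+8\log M\rceil$ groups, each of size at least $N/(2g)$. This is possible because $g\le CMb\le CN/M$. For each normalized difference $w$ of two distinct points of $\mathcal N$, let $\ell(w)$ be a median of the group means of $\langle w,T\rangle$. By (2.2), Chebyshev's inequality and Hoeffding's inequality,
$$
P\{|\ell(w)-\langle w,\theta_0\rangle|>(8g/N)^{1/2}\}\le e^{-g/8}.
$$
With probability at least $1-1/M$, none of these events occurs.

Let $\hat t\in\mathcal N$ minimize $\max_w|\ell(w)-\langle w,t\rangle|$. Using the direction of $\hat t-t^*$, we obtain on the good event
$$
\|\hat t-t^*\|\le2\|t^*-\theta_0\|+2(8g/N)^{1/2}.
$$
Always $\|\hat t-\theta_0\|\le2^d+1$. Hence $E\|\hat t-\theta_0\|^2\le C/M$. ∎

### Appendix E: Proof of the Lower Bound in Theorem 3

Consider $(s+1)m$ signs $X_{ij}$, arranged in blocks $i=0,\ldots,s$ of size $m\ge2$. A *transversal* is a set with one variable from each block. Let $G$ be an array of independent standard normal variables, indexed by the $m^{s+1}$ transversals.

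**Lemma 3.** *Let $s\ge1$. There is a law $P_G$ of $(X,Y)$, with $Y=\pm1$, that has the following properties, where $a_S=E(YX^S)$ under $P_G$.*

*(i) Any $2s+1$ coordinates of $X$ are independent and uniform. The density of $X$ relative to the uniform law is at least $1/2$.*

*(ii) $a_S=0$ unless $S$ meets all $s+1$ blocks.*

*(iii) The vector $a$ of transversal coefficients satisfies $\|a\|^2\le m$ and $E_G\langle{\rm sign}(G),a\rangle\ge c\,m^{s/2+1}$, where $c>0$ depends only on $s$.*

*Proof.* We build a law with the required interactions, cancel its largest low-order moments, and then remove the remaining ones.

**Step 1: the interactions.** Let $V_1,\ldots,V_s$ be independent and uniform on the unit sphere of $\mathbb R^m$. Put $X_{il}={\rm sign}(V_{il})$ for $i\ge1$. These are independent uniform signs. Let $G_j$ be the slice of $G$ that corresponds to $X_{0j}$, and set
$$
Z_j=\langle G_j,V_1\otimes\cdots\otimes V_s\rangle.
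$$
Let $Y$ be an independent uniform sign. Given these variables, let the $X_{0j}$ be independent with means $Y\sin Z_j$. For fixed $G$, call the resulting law $Q$.

The law $Q$ is unchanged when $Y$ and any one block are negated together. Hence $E_Q(X^S)=0$ unless $S$ meets every block in an even number of elements. Likewise, $a^Q_S:=E_Q(YX^S)=0$ unless $S$ meets every block in an odd number of elements.

For fixed $j$, Bessel's inequality bounds the sum of $(a_S^Q)^2$ over transversals containing $X_{0j}$ by $1$. Therefore, for every $G$,
$$
\|a^Q\|^2\le m,\qquad|\langle{\rm sign}(G),a^Q\rangle|\le m^{s/2+1}.\tag{E.1}
$$
Fix a transversal $S=(j,l_1,\ldots,l_s)$, and put $v=\prod_iV_{il_i}$. Given the $V_i$, the variable $Z_j$ is $vG_S$ plus an independent centered normal variable of variance $1-v^2$. Since $\sin x\ge x-x^3/6$ for $x\ge0$,
$$
{\rm sign}(v)\,E_G\{{\rm sign}(G_S)\sin Z_j\}=e^{-(1-v^2)/2}E\sin(|vG_S|)\ge0.3|v|.
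$$
As $E|v|\ge cm^{-s/2}$, summing over transversals gives
$$
E_G\langle{\rm sign}(G),a^Q\rangle\ge cm^{s/2+1}.\tag{E.2}
$$

**Step 2: correcting laws.** For $1\le i\le s$, write $Z=A_iV_i$. The $m\times m$ matrix $A_i$ depends on $G$ and on $V_{-i}=(V_{i'}:i'\ne i)$. For fixed $V_{-i}$ and random $G$, it is a standard Gaussian matrix.

Let $B_i$ be the matrix $E_{V_i}\{\sin(Z)\sin(Z)^\top\}$ with its diagonal set to zero. Here and below, scalar functions act entrywise. If $\|A_i\|\le3\sqrt m$, the variance bound in (F2) gives $\|B_i\|\le18$. Put
$$
\tilde B_i=B_i\,I(\|A_i\|\le3\sqrt m),\qquad H_i=I-{\rm arsinh}(\tilde B_i/36).
$$
This entrywise inversion follows Krivine (1979). The operator norm is submultiplicative for entrywise products. Also, the Taylor coefficients of ${\rm arsinh}$ and $\arcsin$ agree in absolute value. Hence $\|H_i-I\|\le\arcsin(1/2)<1$, so $H_i$ is a correlation matrix of norm at most $2$.

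Define a law $Q_i$ as follows. Generate blocks $1,\ldots,s$ as before. Given the $V$'s, draw $\zeta\sim N(0,H_i)$, and let the $X_{0j}$ be independent with means $\sin\zeta_j$. Let $Y$ be an independent uniform sign. For $j\ne l$,
$$
E_{Q_i}(X_{0j}X_{0l}\mid V_{-i})=e^{-1}\sinh(H_{i,jl})=-\tilde B_{i,jl}/(36e).\tag{E.3}
$$
Under $Q_i$, block $i$ is independent of the other blocks. Negating any one block leaves $Q_i$ unchanged.

**Step 3: the remaining moments are square summable.** Let $\Lambda=Q+36e\sum_{i=1}^sQ_i$, a measure of total mass $|\Lambda|=1+36es$. Put $\lambda_S=\int x^S\,d\Lambda$. We claim that
$$
E_G\sum_{1\le|S|\le2s+1}\lambda_S^2\le C,\tag{E.4}
$$
with $C$ independent of $m$.

Write $S=S_0\cup S'$, where $S_0$ is the part in block $0$. A set contributes only if it meets every block evenly and $r=|S_0|\ge2$. Since $|S|\le2s+1$, such a set misses at least one of the blocks $1,\ldots,s$.

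Suppose first that it misses exactly one, say block $i$. Then $r=2$, say $S_0=\{j,l\}$, and each $Q_{i'}$ with $i'\ne i$ contributes zero. By (E.3),
$$
\lambda_S=E_V\{X^{S'}(B_i-\tilde B_i)_{jl}\}.
$$
Entries of $B_i$ are at most $1$ in absolute value, so (F2) gives $E_G\lambda_S^2\le e^{-m/2}$. There are at most $sm^{2s}$ such sets, so their total is bounded.

For the other sets, we treat $Q,Q_1,\ldots,Q_s$ separately. Under $Q_i$, only sets that miss block $i$ contribute. It therefore suffices to fix $i\ne i'$, an even $r\le 2s$, and one of the laws $Q$ and $Q_i$, and to sum over sets that miss both $i$ and $i'$.

Under either law, $E(X^{S_0}\mid V_{-i})=F_{S_0}(A_i)$ for a fixed function $F_{S_0}$ on matrices. This function is odd in each row indexed by $S_0$. For $Q$ this is immediate. For $Q_i$, negating row $j$ of $A_i$ preserves $\|A_i\|$ and has the same effect on the law of $\zeta$ as negating $\zeta_j$. Consequently, the Hermite expansion of $F_{S_0}$ contains only terms of degree at least $r$.

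The monomials $X^{S'}$ are orthonormal functions of the $V$'s other than $V_i$ and $V_{i'}$. By Bessel's inequality,
$$
\sum_{S'}\{E(X^{S_0}X^{S'})\}^2\le E_V\{E_{V_{i'}}F_{S_0}(A_i)\}^2=E_{V,V'}\{F_{S_0}(A_i)F_{S_0}(A_i')\},
$$
where $A_i'$ uses an independent copy $V'$ of $V_{i'}$.

Now average over $G$ first. The matrices $A_i$ and $A_i'$ are standard Gaussian, with entrywise correlation $\varrho=\langle V_{i'},V'\rangle$. Hermite terms of degree $n'$ have correlation $\varrho^{n'}$. So the expected sum over $S_0$ and $S'$ is at most
$$
E|\varrho|^r\cdot E\sum_{|S_0|=r}F_{S_0}(A)^2,\tag{E.5}
$$
where $A$ is a standard Gaussian matrix. The first factor is at most $Cm^{-r/2}$ by (F2).

For the second factor, let $w=\sin(AV_i)$ under $Q$, and $w=\sin\zeta$ under $Q_i$. Let $w'$ be an independent copy given $A$. Then
$$
\sum_{|S_0|=r}F_{S_0}(A)^2\le\|E(w^{\otimes r}\mid A)\|^2=E(\langle w,w'\rangle^r\mid A).
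$$
Given $A$ and $w'$, the variable $\langle w,w'\rangle$ has mean zero. Under $Q$, it is a $\sqrt m\|A\|$-Lipschitz function on the sphere. Under $Q_i$, it is a $\sqrt{2m}$-Lipschitz function of a standard Gaussian vector. By (F2), the second factor in (E.5) is at most $Cm^{r/2}$ in both cases. This proves (E.4).

**Step 4: exact uniformity.** We use a duality argument found in Austrin and Håstad (2011) and O'Donnell and Zhao (2018). The vectors $(EX^S)_{1\le|S|\le2s+1}$, over all laws on the cube, form a compact convex set. Its support function at $(f_S)$ is the maximum of $f=\sum f_Sx^S$. Since $f$ has mean zero under the uniform law, (F3) gives
$$
\max f\ge\|f\|_1/2\ge c_0\|f\|_2,\qquad c_0=e^{-2s-1}/2.
$$
So this convex set contains the ball of radius $c_0$.

Let $\mathcal E$ be the event that the sum in (E.4) is at most $K_0^2$. Put $\alpha=\min\{1/(4|\Lambda|),\,c_0/(4K_0)\}$. On $\mathcal E$, choose a law $Q'$ with moments $-4\alpha\lambda_S$ for $1\le|S|\le2s+1$, under which $Y$ is an independent uniform sign. With $Q_0$ denoting the uniform law of $(X,Y)$, define
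$$
P_G=\alpha\Lambda+\tfrac14Q'+\big(\tfrac34-\alpha|\Lambda|\big)Q_0.
$$
Off $\mathcal E$, let $P_G=Q_0$.

Property (i) holds by construction. Also $a_S=\alpha a_S^QI(\mathcal E)$, which gives (ii). By (E.4), $P(\mathcal E^c)\le C/K_0^2$. For a large constant $K_0$, (E.1) and (E.2) therefore give (iii). ∎

**The case $s<d$.** Let $m=\lceil C_1N^{1/(2s+1)}\rceil$ with $C_1$ large, and draw $P_G$ from Lemma 3. Given $p\ge\max\{(s+1)m,d\}$, let the $p$ covariates be copies of the $(s+1)m$ signs, allocated as evenly as possible. Since $k\le2s+1$, the marginals available to a rule do not depend on $G$.

Let $D^*$ be the set of signs that have a copy in $D$. Each sign has of order $p/m$ copies, so
$$
cm^{-|S|}\le P(S\subset D^*)\le Cm^{-|S|}\qquad\text{for }|S|\le d.\tag{E.6}
$$
Relative to the uniform law, $(X_{D^*},Y)$ has density $f_D(x)+yg_D(x)$, where
$$
f_D=\sum_{S\subset D^*}E(X^S)\,x^S\ge\tfrac12,\qquad g_D=\sum_{S\subset D^*}a_S\,x^S.
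$$
Thus $\mu_D=g_D/f_D$. Function norms below refer to the uniform law.

By (i), the monomials of degree $s$ are orthonormal under $P_G$. Let $s<r\le d$. Fixing $r-s$ elements of $S$ and applying Bessel's inequality to the other $s$ gives
$$
\sum_{|S|=r}\{(EX^S)^2+a_S^2\}\le Cm^{r-s}.
$$
All coefficients of $f_D-1$ and $g_D$ of degree at most $s$ vanish. Hence (E.6) yields, for every $G$,
$$
E_D\big(\|f_D-1\|_2^2+\|g_D\|_2^2\big)\le Cm^{-s}.\tag{E.7}
$$
The left side is the $\chi^2$ divergence of one labelled observation from a fixed law. So the mutual information between $G$ and the labelled data $\mathcal O$ is at most $CNm^{-s}$. The entries of $\sigma={\rm sign}(G)$ are independent, so this also bounds the sum of their mutual informations with $\mathcal O$. Pinsker's inequality gives
$$
E\|E(\sigma\mid\mathcal O)\|^2\le CNm^{-s}.\tag{E.8}
$$

We have $|\mu_D-g_D|\le2|g_D||f_D-1|$. Since $f_D\ge1/2$, (E.7) shows that the Bayes risk of any rule is at least $\frac12E\|\hat\mu_D-g_D\|_1-Cm^{-s}$.

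Let $G'$ be a conditionally independent posterior draw given $\mathcal O$, with corresponding $g_D'$ and $a'$. The triangle inequality gives $E\|\hat\mu_D-g_D\|_1\ge\frac12E\|g_D-g_D'\|_1$. The norm $\|g_D-g'_D\|_1$ dominates each of the at most $2^d$ coefficients of $g_D-g_D'$. Thus, by (E.6),
$$
E\|g_D-g_D'\|_1\ge cm^{-s-1}E\langle\sigma,a-a'\rangle.
$$
By (iii), $E\langle\sigma,a\rangle\ge cm^{s/2+1}$. By (iii) and (E.8),
$$
E\langle\sigma,a'\rangle=E\langle E(\sigma\mid\mathcal O),a'\rangle\le C(Nm^{1-s})^{1/2}.
$$
For large $C_1$, the second bound is at most half the first. The Bayes risk is then at least $cm^{-s/2}-Cm^{-s}$. For large $C_1$, this is at least a constant multiple of $N^{-s/(4s+2)}$.

**The case $s=d$.** Keep only blocks $1,\ldots,d$ of Step 1, and let $Y=\pm1$ have conditional mean $\sin Z_1$. Copy the signs as before. The covariate law is fixed, so $f_D=1$ and $\mu_D=g_D$.

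By symmetry, $a_S=0$ unless $S$ meets all $d$ blocks. The calculations in Step 1 show that the $m^d$ transversal coefficients satisfy $\|a\|\le1$ and $E\langle\sigma,a\rangle\ge cm^{d/2}$. By (E.6), inequalities (E.7) and (E.8) hold with $s=d$. The posterior-draw argument now bounds the Bayes risk below by
$$
cm^{-d}\{cm^{d/2}-C(Nm^{-d})^{1/2}\}.
$$
Taking $m=\lceil C_1N^{1/(2d)}\rceil$ gives $cN^{-1/4}$. In both cases the construction uses at most $CN^{1/3}$ distinct signs, which completes the proof. ∎

### Appendix F: Proof of Theorem 4

Split the unlabelled sample into two halves. As in Section 2.2, each subject supplies the values of $2s$ covariates at independent uniform indices.

The first half estimates $\Sigma=E(UU^\top)$ from two entries per subject, an idea used by Cao et al. (2023) for low-rank matrices. Let $\hat\Sigma$ average the symmetrized matrices $p\,e_{(j_1,X_{j_1})}e_{(j_2,X_{j_2})}^\top$. Each has mean $\Sigma$, norm at most $p$, and second moment at most $pI$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) gives
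$$
E\|\hat\Sigma-\Sigma\|\le C\{p\log(pL)/n\}^{1/2}+Cp\log(pL)/n\le C/M.
$$
Let $\Pi$ project onto the eigenvectors of $\hat\Sigma$ with the $\min(M,pL)$ largest eigenvalues. By Weyl's inequality, $\|\Pi^\perp\Sigma\Pi^\perp\|\le1/M+2\|\hat\Sigma-\Sigma\|$. Lemma 1 and (D.1) then give
$$
E\|\theta-\Pi^{\otimes d}\theta\|^2\le C/M.\tag{F.1}
$$

Condition on $\Pi$, and let $\Gamma_*=E\{(\Pi UU^\top\Pi)^{\otimes s}\}$. This matrix acts on a space of dimension at most $M^s$. From the second half, form the analogue of $\bar T$ of order $2s$ with $Y\equiv1$. Project it by $\Pi^{\otimes2s}$, arrange it as a matrix, and symmetrize. By the analogue of (2.2), the result $\hat\Gamma$ has mean squared Frobenius error at most $CM^{2s}/n$.

Put $\varepsilon=M^{-s}/3$. By Markov's inequality, $\|\hat\Gamma-\Gamma_*\|\le\varepsilon$ except with probability at most $CM^{4s}/n\le C/M$. On this event, $\hat\Gamma+2\varepsilon I$ is positive definite, dominates $\Gamma_*$, and has trace at most $2$.

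Run the rule of Section 2.2 on the range of $\Pi$, with $\hat\Gamma+2\varepsilon I$ in place of $\Gamma$ and $\Pi^{\otimes d}\bar T$ in place of $\bar T$. If that matrix is not positive definite, impute zero. On the good event, Lemmas 1 and 2 and (A.2) show that $\Pi^{\otimes d}\theta$ is estimated with conditional mean squared error at most
$$
M^{-1}+(2M)^{d/s}/N\le C/M.
$$
Off that event, the imputation error is at most $2$. Combining these facts with (F.1) and (C.1) gives a risk of at most $CM^{-1/2}\le CN^{-s/(2s+2d)}$. ∎
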